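# Faster than Root-$n$ Inference for the Mean under Logarithmic Spatial Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic spatial heteroskedasticity (log-SHE) model is used for regression errors, while the regression itself is fitted by root-$n$ methods. This paper asks how accurately the mean can be estimated when the errors are log-SHE. Let $g_{jj}$ be the diagonal entries of the inverse of the spatial filter in the variance equation. Under a rank condition that excludes zero spillover, the minimax rate for the regression coefficients is the root $r_n$ of $\sum_j r^{1/g_{jj}}=1$, which is polynomially faster than $n^{-1/2}$. It equals $n^{-1}$ for the moving average specification. For the autoregressive specification with Rook weights it is $n^{-g}$, where $g>1$ is an elliptic integral of the spillover parameter. When the spillovers in variance are positive, the same rate holds for the spatial lag coefficient in the mean. The rate is attained by a multiscale sign estimator that does not use the innovation law, and by a confidence region that is valid at every sample size.

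## 1 Introduction

Spatial data often show dependence in both mean and variance. For the mean, spatial autoregressive and Durbin models have a mature root-$n$ theory, which extends to heteroskedastic errors (Lee, 2004; Kelejian and Prucha, 2010; Lin and Lee, 2010). For the variance, Sato and Matsuda (2017) and Otto et al. (2018) introduce spatial ARCH models; see Otto et al. (2023) for a survey. Su, Zhu and Zhu (2023) extend the logarithmic version to the log-SHE model
$$
Y=\operatorname{diag}(H)^{1/2}V,\qquad \log H=Z\gamma+\{I-\mathcal A(\rho)\}\log (Y^2), \tag{1}
$$
where $V$ has i.i.d. entries and $\mathcal A(\rho)$ is a power series in a spatial weight matrix $M$. They develop inference for $(\rho,\gamma)$ when $Y$ is observed. In their study of house prices, $Y$ is the error of the spatial Durbin model
$$
\bar Y=\lambda M\bar Y+X\beta+Y, \tag{2}
$$
which is fitted first and without reference to (1).

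This raises a question that appears not to have been asked: how accurately can the coefficients of (2) be estimated when the errors follow (1)? Under ordinary heteroskedasticity, modelling the variance improves only the constant in front of $n^{-1/2}$. Under (1) it improves the rate, through two mechanisms. An error $y_j$ near zero has a logarithm of large magnitude, which rescales the errors of its neighbors. The neighbors therefore reveal $|y_j|$ up to a factor of order one, however small $y_j$ is. Moreover, on a network with cycles this effect returns to unit $j$, which changes the number of errors near zero.

We make two contributions. First, we determine the minimax rate, without logarithmic losses, on networks that may be directed and inhomogeneous. For $\mathcal A(\rho)=I-\rho M$, it is the solution $r_n$ of
$$
\sum_{j=1}^n r^{\,1-\mathrm E_j(\rho^{\tau_j})}=1,
$$
where $\tau_j$ is the first return time to $j$ of the random walk with transition matrix $M$, and $\rho^\infty=0$. Every rate $n^{-g}$ with $g>1/2$ occurs for some log-SHE model. Second, we construct an estimator and a finite-sample confidence region that attain this rate. On networks with enough positive feedback, neither uses any information about the variance equation.

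Two strands of literature are closest. Work on log-GARCH time series treats observations near zero as a difficulty for estimating the variance parameters (Francq et al., 2013; Sucarrat et al., 2016). Here they are the source of information about the mean. For independent errors, it is classical that a singular density permits fast estimation of location (Ibragimov and Has'minskii, 1981, Chapter VI). Compton and Valiant (2024) and Compton and Schramm (2026) obtain adaptive estimators for independent errors by checking the balance of residual signs at many scales, and our statistic borrows that idea. These results do not cover (1), where the errors are dependent and the rate can be $n^{-1}$ even when every marginal density has finite Fisher information. Our calibration by random signs follows Coudin and Dufour (2009) and Csáji et al. (2015).

Section 2 specifies the model and defines the rate. Section 3 gives the lower bound and the estimator. Section 4 treats tests and confidence regions. Section 5 computes examples, and Section 6 concludes. The proofs are in the appendices.

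The subscript $n$ is mostly suppressed. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the larger of the maximum absolute row sum and the maximum absolute column sum. The positive constants $c$ and $C$ may change between lines, but do not depend on $n$, the spatial units or the scale $r$. A dyadic scale is one of $1,1/2,1/4,\dots$

## 2 Regression with log-SHE errors

### 2.1 Model specification

The matrix $M=[m_{ij}]$ is nonnegative and row-standardized, with zero diagonal. The matrices $X$ and $Z$ are nonrandom, with bounded entries and fixed numbers of columns. Durbin terms are included in $X$, whose rows are $x_j'$. The SAR-, SMA- and SME-type models of Su et al. (2023) take $\mathcal A(\rho)$ to be $I-\rho M$, $(I-\rho M)^{-1}$ and $e^{\rho M}$, respectively.

Put $A=\mathcal A(\rho_0)=[a_{ij}]$, $G=A^{-1}=[g_{ij}]$, $L_j=\log|y_j|$, $\varepsilon_j=\log|v_j|$ and $\mu=Z\gamma_0/2$. Then (1) says that
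$$
L=G(\mu+\varepsilon),\qquad \operatorname{sgn}y_j=\operatorname{sgn}v_j. \tag{3}
$$
The parameter of interest $\vartheta$ lies in a compact set $\Theta$, and its true value $\vartheta_0$ is an interior point. All theorems cover both of the following cases.

- **Case R.** The value of $\lambda$ is known, for instance zero, and $\vartheta=\beta$.
- **Case D.** We have $\vartheta=(\lambda,\beta')'$, the entries of $G$ are nonnegative, and $\|M\|+\|(I-\lambda M)^{-1}\|\le C$ on $\Theta$.

The sign condition in Case D holds for the SAR type with $\rho_0>0$, which is the sign found by Su et al. (2023). It also holds for the other two types with $\rho_0<0$.

Let $e(\vartheta)=(I-\lambda M)\bar Y-X\beta$ be the residual vector. Set $q_j(\vartheta)=x_j$ in Case R and $q_j(\vartheta)=([M(I-\lambda M)^{-1}X\beta]_j,\ x_j')'$ in Case D. These functions are uniformly bounded and Lipschitz on $\Theta$. With $q_j=q_j(\vartheta_0)$,
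$$
e_j(\vartheta)=y_j+u_j'\Delta,\qquad \Delta=\vartheta_0-\vartheta,\qquad u_j=q_j+\zeta_j\iota. \tag{4}
$$
Here $\iota$ is the first coordinate vector. In Case R, $\zeta=0$. In Case D, $\zeta=DY$ with $D=[d_{jk}]=M(I-\lambda_0M)^{-1}$.

### 2.2 The rate

**Assumption 1.** The $v_j$ are i.i.d. with all moments finite. Their density $f$ is symmetric and bounded, and it is continuous and positive at zero.

**Assumption 2.** (i) $\|A\|+\|G\|\le C$. (ii) There are constants $\underline g>1/2$ and $\kappa\in(0,1)$ such that $g_{jj}\ge\underline g$ and $g_{ij}\le\kappa g_{jj}$ for all $i\ne j$.

Assumption 1 covers the normal, mixed normal and uniform laws simulated by Su et al. (2023). We do not use their exponential moment condition on $|\log v_j^2|$, which fails under Assumption 1. Assumption 2(i) is customary in spatial econometrics. The next proposition verifies Assumption 2(ii).

**Proposition 1.** *Assumption 2(ii) holds in each of the following models:*

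1. *the SAR type with $|\rho_0|<1$, where $1/g_{jj}=1-\mathrm E_j(\rho_0^{\tau_j})$;*
2. *the SMA type with $|\rho_0|<1$, where $g_{jj}=1$;*
3. *the SME type with $|\rho_0|\le1/2$, or with any $\rho_0$ if $M$ is symmetric and $G$ has a constant diagonal.*

Define
$$
\alpha_j=1/g_{jj},\qquad \Phi(r)=\sum_{j=1}^n r^{\alpha_j},\qquad \Phi(r_n)=1.
$$
Then $n^{-\max_j g_{jj}}\le r_n\le n^{-\min_j g_{jj}}\le n^{-\underline g}$. Assumption 2 gives $\underline\alpha\le\alpha_j<2$ for a constant $\underline\alpha>0$. Hence, for $K\ge1$ and $0<r\le1$,
$$
K^{\underline\alpha}\Phi(r)\le\Phi(Kr)\le K^2\Phi(r),\qquad nr^2\le\Phi(r)\le n. \tag{5}
$$

## 3 Estimation

### 3.1 The lower bound

The first theorem shows that no linear combination of the coefficients can be estimated faster than $r_n$, even if $f$ and the whole variance equation are known.

**Theorem 1.** *Suppose Assumptions 1–2 hold. Suppose also that $f>0$ and that $\phi(x)=x+\log f(e^x)$ is twice continuously differentiable with $|\phi'(x)|+|\phi''(x)|\le C(1+e^{Cx})$, as for normal innovations. Let $\vartheta_\pm=\vartheta_0\pm ra$, where $a$ is any unit vector. For all sufficiently small $r$, the corresponding laws of $\bar Y$ satisfy*
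$$
\mathrm{TV}(P_+,P_-)\le C\Phi(r)^{1/2}. \tag{6}
$$
*In particular, if $r=r_n/K$ with $K\ge1$ and $n$ is large, every estimator $\tilde\vartheta$ satisfies*
$$
\max_\pm P_\pm\{|a'(\tilde\vartheta-\vartheta_\pm)|\ge r_n/K\}\ge\tfrac12-CK^{-\underline\alpha/2}.
$$

### 3.2 A multiscale sign estimator

Fix an odd $C^2$ function $\psi\not\equiv0$ that takes values in $[0,1]$ on $(0,\infty)$ and vanishes unless $1<|t|<2$. Let $p_j$ be bounded nonrandom instruments, such as $x_j$ in Case R and the rows of $(X,MX,M^2X)$ in Case D. Let $[t]_n$ denote $t$ clipped to $[-n^{1/4},n^{1/4}]$. For $e=e(\vartheta)$ and dyadic $r$, put
$$
T_*(\vartheta)=\sum_jp_j[e_j]_n,\qquad
T_r(\vartheta)=\sum_jq_j(\vartheta)\,\psi(e_j/r)\,w_{j,r}(e),\qquad
N_r(\vartheta)=\#\{j:|e_j|<2r\}.
$$
We consider two choices of the weights $w_{j,r}$. Each comes with numbers $s_j\ge0$ that measure the signal from unit $j$.

**(a) No weights.** If $g_{jj}\ge1$ for all $j$, take $w_{j,r}\equiv1$ and put $s_j=1-\alpha_j$.

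**(b) Neighbor weights.** Put $b_{jk}=\sum_{i\ne j}a_{ij}a_{ik}$ and $s_j=b_{jj}$. Let $\tilde A$ be a nonrandom working matrix with $\|\tilde A-A\|=o(1/\log n)$, and compute $\tilde b_{jk}$ and $\tilde g_{jj}$ from it. With $\Lambda(x)=1/(1+e^{-x})$, take
$$
w_{j,r}(e)=\Lambda\Big(\tilde b_{jj}\log r+\sum_{k\ne j}\tilde b_{jk}\log(|e_k|\vee r)\Big)-1\{\tilde g_{jj}<1\}. \tag{7}
$$
The argument of $\Lambda$ is large when the other units indicate that $|y_j|$ is small relative to $r$.

With the convention $0/0=0$, our criterion is
$$
S(\vartheta)=\max\Big\{\frac{|T_*(\vartheta)|}{n^{3/4}},\ \sup_{r\ \mathrm{dyadic}}\frac{|T_r(\vartheta)|}{N_r(\vartheta)^{3/4}}\Big\}.
$$
Let $\hat\vartheta$ be any estimator with $S(\hat\vartheta)\le\inf_\Theta S+1$. No bandwidth has to be chosen, and $r_n$ need not be known.

**Assumption 3.** For large $n$: (i) $|n^{-1}\sum_jp_jq_j'a|\ge c|a|$ for all vectors $a$; (ii) $\sum_js_jr^{\alpha_j}q_jq_j'\succeq c\,\Phi(r)I$ for all dyadic $r\in[r_n,1]$.

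Part (i) is instrument relevance. Part (ii) excludes $\rho_0=0$, for which all $s_j$ vanish. If $\alpha_j$ and $s_j\ge c$ are constant across units, part (ii) reduces to $n^{-1}\sum_jq_jq_j'\succeq cI$, the usual rank condition of Lee (2004). The next proposition treats inhomogeneous networks.

**Proposition 2.** *Suppose Assumption 2 holds. In Case R, let $p_j=x_j$ be drawn i.i.d. from a bounded law with nonsingular second moment matrix. Then Assumption 3 holds with probability tending to one under either of these conditions:*

1. *$\min_js_j\ge c$;*
2. *$n^{-1}\sum_js_j\ge c$, and either choice (a) is used or all $\alpha_j$ are equal.*

For the SAR type with $\rho_0>0$, we have $1-\alpha_j\ge\rho_0^2[M^2]_{jj}$. Thus choice (a) works once $\operatorname{tr}(M^2)\ge cn$. For $k$-nearest neighbor weights, this means that a positive fraction of links is reciprocated. For either sign of $\rho_0\ne0$, choice (b) has $s_j=\rho_0^2\sum_im_{ij}^2$. It therefore works if every column of $M$ has an entry bounded away from zero.

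**Theorem 2.** *Suppose Assumptions 1–3 hold. Then $S(\vartheta_0)=O_p(1)$ and, for every $s>0$,*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}P\Big\{\inf_{|\vartheta-\vartheta_0|\ge Kr_n}S(\vartheta)\le s\Big\}=0. \tag{8}
$$
*Consequently $\hat\vartheta-\vartheta_0=O_p(r_n)$. Moreover, all but $O_p(1)$ of the residuals $e_j(\hat\vartheta)$ have the same sign as $y_j$.*

The bounds in the proof are uniform over true values near $\vartheta_0$, because Assumption 3 persists under small changes of $\vartheta_0$. Theorems 1–2 therefore identify $r_n$ as the local minimax rate.

### 3.3 Unknown spillover parameter

Choice (a) does not involve $\rho_0$. For choice (b), a crude estimate suffices. Let $\check\vartheta$ minimize $|T_*|$, and put $\check L_j=\log(|e_j(\check\vartheta)|\vee n^{-1/8})$. Let $\check\rho$ minimize $Q(\rho;\check L)$ over a compact interval with $\rho_0$ in its interior, where
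$$
Q(\rho;L)=n^{-1}|\det\mathcal A(\rho)|^{-2/n}\min_\gamma|\mathcal A(\rho)L-Z\gamma|^2
$$
and $Z$ contains an intercept. This is the profiled first-step criterion of the two-step method of Sato and Matsuda (2017). Round $\check\rho$ to the nearest multiple $\tilde\rho$ of $(\log n)^{-2}$. The rounding is Le Cam's discretization device.

**Theorem 3.** *Suppose Assumptions 1–3 hold with choice (b). On the interval, let $\mathcal A(\rho)$, its inverse and its derivative be bounded in $\|\cdot\|$, and assume the identification condition*
$$
\mathrm EQ(\rho;L)-\mathrm EQ(\rho_0;L)\ge c(\rho-\rho_0)^2-C/n.
$$
*Then Theorem 2 remains true with $\tilde A=\mathcal A(\tilde\rho)$.*

## 4 Testing

Let $\omega_1,\dots,\omega_n$ be independent uniform signs. Compute $S^*(\vartheta)$ in the same way as $S(\vartheta)$, with $e_j(\vartheta)$ replaced by $\omega_j|e_j(\vartheta)|$. Let $c_\tau(\vartheta)$ be its $(1-\tau)$-quantile given the data. We reject the value $\vartheta$ when $S(\vartheta)>c_\tau(\vartheta)$, and write $\mathcal C_\tau$ for the set of values not rejected.

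**Theorem 4.** *Use choice (a), or choice (b) with nonrandom $\tilde A$, and fix $\tau\in(0,1)$.*

1. *Under Assumption 1, $P(\vartheta_0\in\mathcal C_\tau)\ge1-\tau$ for every $n$, whether or not $\tilde A$ is close to $A$.*
2. *Under the conditions of Theorem 2, $\sup_{\vartheta\in\mathcal C_\tau}|\vartheta-\vartheta_0|=O_p(r_n)$.*

For $\tau<1/2$ this size is optimal under the conditions of Theorem 1. By (6), any region of level $1-\tau$ contains both points $\vartheta_0\pm ar_n/K$ with $P_+$-probability at least $1-2\tau-CK^{-\underline\alpha/2}$.

## 5 Examples

In each model of Table 1, $r_n\asymp n^{-g}$. We take $\rho=\rho_0\neq0$, with $|\rho|<1$ except for the SME type.

**Table 1.** Exponents of the minimax rate.

| Network | Type | Exponent $g$ |
|---|---|---|
| Any | SMA | $1$ |
| Circle, two neighbors | SAR | $(1-\rho^2)^{-1/2}$ |
| Square torus, Rook weights | SAR | $\frac2\pi\int_0^{\pi/2}(1-\rho^2\sin^2t)^{-1/2}dt$ |
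| Square torus, Rook weights | SME | $I_0(\rho/2)^2$ |
| Disjoint directed triangles | SAR | $(1-\rho^3)^{-1}$ |

Here $I_0$ is the modified Bessel function. The circle and torus entries follow from the $2l$-step return probabilities $\binom{2l}{l}4^{-l}$ on $\mathbb Z$ and $\binom{2l}{l}^216^{-l}$ on $\mathbb Z^2$. Finite-size corrections to $g$ are exponentially small in the side length, so they do not affect the rate.

For the SAR type with Rook weights, the rate is about $n^{-1.11}$ at $\rho=0.6$ and $n^{-1.45}$ at $\rho=0.9$. The first and last rows together give every exponent in $(1/2,\infty)$.

The first row shows that the gain cannot be read from the marginal laws. For the SMA type with normal innovations and $|\rho|\max_{i,j}m_{ij}<1/2$, each $y_j$ is a normal scale mixture whose precision has finite mean. Its Fisher information for location is therefore finite, yet the minimax rate is $n^{-1}$.

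## 6 Concluding remarks

Log-SHE errors make estimation of the mean a nonregular problem. Its exact rate is determined by the diagonal of $\mathcal A(\rho_0)^{-1}$, and sign-based procedures attain that rate.

The results concern a fixed $\rho_0\ne0$, and the constants in the upper bounds deteriorate as $\rho_0\to0$. The fast rate also relies on the logarithmic specification holding near zero, so it should not be expected below the precision at which the data are recorded. We have not derived a limiting distribution. The rate for $\lambda$ remains open when $G$ has negative entries or when there are no relevant regressors.

## Appendix A. Two lemmas

Assumptions 1–2 hold throughout this appendix. Call a random variable $R$ *$j$-moderate* if $|R|\le(1+|v_j|)^CR^*$, where $R^*$ is a function of $(v_l)_{l\ne j}$ and each moment of $R^*$ is bounded uniformly in all indices. This property is preserved by finite products and by linear combinations whose absolute coefficients have a bounded sum.

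Every $v_i$ is $j$-moderate, and so is $\varepsilon_l$ for $l\ne j$. In Case D every $y_k$ is $j$-moderate, by (3), the nonnegativity of $G$ and Lemma A.1 below. Hence every $|u_k|$ is $j$-moderate in both cases.

**Lemma A.1.** *Fix $b<1$ and $B<\infty$. If $t_l\le b$ for all $l$, $\sum_l|t_l|\le B$, and $R$ has uniformly bounded moments of each order, then $\mathrm E(|R|\prod_l|v_l|^{-t_l})\le C$.*

*Proof.* The function $t\mapsto\log\mathrm E|v_1|^{-t}$ is finite and smooth on $(-\infty,1)$ and vanishes at zero. It is therefore at most $C|t|$ on $[-B,b]$, and independence gives the result for $R=1$. For general $R$, apply Hölder's inequality with an exponent $p>1$ on the product such that $pb<1$. ∎

By (3),
$$
|y_j|=(|v_j|/\Omega_j)^{g_{jj}},\qquad \Omega_j=\exp\Big\{-\alpha_j\Big([G\mu]_j+\sum_{l\ne j}g_{jl}\varepsilon_l\Big)\Big\}, \tag{A.1}
$$
and $\Omega_j$ is independent of $v_j$. Call unit $j$ *regular* if $g_{jl}\le\sqrt\kappa\,g_{jj}$ for all $l\ne j$. For regular units, Lemma A.1 gives $\mathrm E\Omega_j^{p}\le C$ with $p=\kappa^{-1/4}>1$.

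For an irregular unit, let $k(j)$ maximize $g_{jk}$ over $k\ne j$. For $0<r\le1$, put
$$
\pi_j=\min(1,r/|y_j|),\qquad \nu_j=\begin{cases}r^{\alpha_j},&j\text{ regular},\\ r^{\alpha_{k(j)}},&j\text{ irregular}.\end{cases}
$$
We will often use the bound $1\{|y_j|\le tr\}\le t^2\pi_j^2$ for $t\ge1$.

**Lemma A.2.** *There is a constant $\delta\in(0,1]$ such that, for every $j$-moderate $R\ge0$:*

1. *$\sum_j\nu_j\le C\Phi(r)$;*
2. *$\mathrm E(R\pi_j^2)\le C\nu_j$;*
3. *$\mathrm E(R\pi_j^2\pi_k)\le Cr^\delta\nu_j$ for $k\ne j$;*
4. *$r^{\alpha_j}+\mathrm E(R\pi_j^2)\le Cr^\delta\nu_j$ if $j$ is irregular.*

*Proof.* Let $j$ be irregular and $k=k(j)$. Then $g_{jk}>\sqrt\kappa/2$. Since the absolute column sums of $G$ are bounded, each $k$ equals $k(j)$ for a bounded number of units $j$. This proves part 1.

Also $\sqrt\kappa\,g_{jj}<g_{jk}\le\kappa g_{kk}$, so every entry of row $j$ of $G$ is at most $\sqrt\kappa\,g_{kk}$. Put $t=\alpha_k+\delta$. For small $\delta$, we have $t\le\alpha_k/\sqrt\kappa\le\alpha_j<2$, and $tg_{jl}\le\sqrt\kappa(1+\delta\|G\|)\le\kappa^{1/4}$ for all $l$. Since $\pi_j^2\le(r/|y_j|)^t$, Lemma A.1 proves part 4. Parts 2 and 3 follow for irregular units.

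Now let $j$ be regular and put $z=\Omega_jr^{\alpha_j}$. By (A.1), $\pi_j^2=\min\{1,(z/|v_j|)^{2g_{jj}}\}$. We have
$$
\int(1+|v|)^C\min\{1,(z/|v|)^{2g_{jj}}\}f(v)\,dv\le Cz.
$$
On $|v|\le1$ this holds because $f$ is bounded and $2g_{jj}\ge2\underline g>1$. On $|v|>1$ the minimum is at most $z$. Thus $\mathrm E(R\pi_j^2)\le Cr^{\alpha_j}\mathrm E(R^*\Omega_j)$, which proves part 2.

For part 3, take a small constant $t_2>0$ and put $t_1=\alpha_j-\sqrt\kappa\,t_2\in[0,2]$. Then
$$
\pi_j^2\pi_k\le r^{t_1+t_2}|y_j|^{-t_1}|y_k|^{-t_2}\le Cr^{\alpha_j+(1-\sqrt\kappa)t_2}\prod_l|v_l|^{-(t_1g_{jl}+t_2g_{kl})}.
$$
For $l=j$, the number $t_1g_{jl}+t_2g_{kl}$ is at most $1-(\sqrt\kappa-\kappa)t_2/2$. For $l\ne j$, it is at most $\sqrt\kappa+t_2\|G\|\le\kappa^{1/4}$. Lemma A.1 completes the proof, after decreasing $\delta$ if necessary. ∎

## Appendix B. Proofs

**Proof of Proposition 1.** For the SAR type, $G=\sum_{l\ge0}\rho_0^lM^l$. Let $\tau_j\ge1$ be the first positive time at which the walk visits $j$. Decomposing paths at $\tau_j$ gives
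$$
g_{ij}=1\{i=j\}+\mathrm E_i(\rho_0^{\tau_j})\,g_{jj}.
$$
Here $|\mathrm E_i(\rho_0^{\tau_j})|\le|\rho_0|$, and $|\mathrm E_j(\rho_0^{\tau_j})|\le\rho_0^2$ because $m_{jj}=0$. Hence $g_{jj}\ge1/(1+\rho_0^2)>1/2$ and $g_{ij}\le|\rho_0|g_{jj}$ for $i\neq j$. The SMA type is immediate from $G=I-\rho_0M$.

For the SME type with $|\rho_0|\le1/2$, the exponential series gives $|g_{ij}|\le e^{1/2}-1<0.65$ for $i\ne j$, and $g_{jj}\ge5/2-e^{1/2}>0.85$. If $M$ is symmetric, the eigenvalues of $G$ lie in $[e^{-|\rho_0|},e^{|\rho_0|}]$, and Jensen's inequality gives $g_{jj}\ge e^{-\rho_0m_{jj}}=1$. If the diagonal is constant, evaluating the quadratic form of $G$ at a difference of two coordinate vectors gives $g_{jj}-g_{ij}\ge e^{-|\rho_0|}\ge e^{-2|\rho_0|}g_{jj}$. ∎

**Proof of Proposition 2.** Each condition implies $\sum_js_jr^{\alpha_j}\ge c\Phi(r)$. For choice (a) this is Chebyshev's sum inequality, since $s_j$ and $r^{\alpha_j}$ are both nonincreasing in $\alpha_j$. The other cases are immediate.

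For $r\in[r_n,1]$, we have $\Phi(r)\ge1\vee nr^2\ge(nr^2)^{\underline\alpha/2}$. The entries of $\Phi(r)^{-1}\sum_js_jr^{\alpha_j}x_jx_j'$ thus have variances at most $Cr^{\underline\alpha}/\Phi(r)\le Cn^{-\underline\alpha/2}$. Chebyshev's inequality and a union bound over $O(\log n)$ scales give Assumption 3(ii). The law of large numbers gives Assumption 3(i). ∎

**Proof of Theorem 1.** Let $\ell(t)$ be the log-likelihood at $\vartheta_0+tra$ for $|t|\le1$, and let $\lambda_t$ be the corresponding lag coefficient. Put $z_j=ru_j'a/y_j$ and $L_j(t)=L_j+\log|1-tz_j|$. A change of variables in (2)–(3) gives
$$
\ell(t)=\text{const}+\log|\det(I-\lambda_tM)|+\sum_i\phi\big([AL(t)-\mu]_i\big)-\sum_jL_j(t).
$$

Let $\mathcal E$ be the event that $|y_j|>2r(1+|u_j|)$ for all $j$. Lemma A.2 gives $P(\mathcal E^c)\le C\Phi(r)$ under $\vartheta_0$. On $\mathcal E$ we have $|z_j|\le|u_j|\pi_j\le1/2$, so
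$$
|L_j(t)-L_j|\le\log2,\qquad|\dot L_j(t)|\le2|z_j|,\qquad|\ddot L_j(t)|\le4z_j^2.
$$
The second derivative of the determinant term is $O(nr^2)$. The Cauchy–Schwarz inequality gives $[A\dot L]_i^2\le C\sum_j|a_{ij}|z_j^2$. Therefore, on $\mathcal E$,
$$
\sup_{|t|\le1}|\ddot\ell(t)|\le J:=Cnr^2+C\sum_j|u_j|^2\pi_j^2\Big\{1+\sum_i|a_{ij}|(1+|v_i|)^C\Big\}.
$$
By Lemma A.2 and (5), $\mathrm EJ\le C\Phi(r)$.

Write the Hellinger affinity as an expectation at the midpoint $\vartheta_0$, so that the first-order terms cancel:
$$
\int\sqrt{dP_+dP_-}=\mathrm E\exp\Big\{\frac{\ell(1)+\ell(-1)}2-\ell(0)\Big\}\ge\mathrm E\big(1_{\mathcal E}e^{-J/2}\big)\ge1-C\Phi(r).
$$
Since $\mathrm{TV}^2\le2(1-\int\sqrt{dP_+dP_-})$, this proves (6).

The two events $\{|a'(\tilde\vartheta-\vartheta_\pm)|<r\}$ are disjoint, so their probabilities under the respective laws $P_\pm$ sum to at most $1+\mathrm{TV}$. Finally, $\Phi(r_n/K)\le K^{-\underline\alpha}$ by (5). ∎

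**Proof of Theorem 2.** Put
$$
F_j=\psi'(y_j/r)\,w_{j,r}(Y),\qquad\Gamma_r=\sum_jF_jq_ju_j'.
$$
We use four claims, which are proved afterwards.

**Claim 1.** For all data and all $\vartheta$, $\mathrm E_\omega S^*(\vartheta)^2\le C$. Hence $\mathrm ES(\vartheta_0)^2\le C$.

**Claim 2.** With probability tending to one, $|T_*(\vartheta)|\ge cn|\Delta|-|T_*(\vartheta_0)|$ for all $\vartheta\in\Theta$.

**Claim 3.** There are nonnegative random variables $U_r$ and $W_r$, with $\mathrm EU_r\le C\Phi(r)$ and $\mathrm EW_r\le Cr^\delta\Phi(r)$, such that whenever $\eta=|\Delta|/r\le1$,
$$
N_r(\vartheta)\le U_r,\qquad|T_r(\vartheta)-T_r(\vartheta_0)-\Gamma_r\Delta/r|\le\eta^2U_r+\eta W_r.
$$

**Claim 4.** For large $n$ and all dyadic $r\in[r_n,n^{-1/16}]$,
$$
\mathrm E|T_r(\vartheta_0)|^2+\mathrm E|\Gamma_r-\mathrm E\Gamma_r|^2\le C\Phi(r),\qquad\mathrm E\Gamma_r\succeq c\,\Phi(r)I.
$$

By Claims 1–2, the infimum of $S$ over $|\Delta|\ge n^{-1/5}$ tends to infinity in probability. For the remaining values, write $\Phi=\Phi(r)$ and consider the event that, for all dyadic $r\in[Kr_n,n^{-1/16}]$,
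$$
|T_r(\vartheta_0)|\vee|\Gamma_r-\mathrm E\Gamma_r|\le\Phi^{3/4},\qquad U_r\le\Phi^{17/16},\qquad W_r\le r^{\delta/2}\Phi.
$$
By Markov's inequality and (5), its complement has probability at most
$$
C\sum_r\big(\Phi(r)^{-1/16}+r^{\delta/2}\big)\le CK^{-\underline\alpha/16}+o(1).
$$

Let $Kr_n\le|\Delta|\le n^{-1/5}$. By (5), the function $r\Phi(r)^{-1/8}$ is strictly increasing, tends to zero with $r$, and is at most $Kr_n$ at $r=Kr_n$. Choose the smallest dyadic $r$ at which it is at least $|\Delta|$. Then, for large $n$,
$$
Kr_n\le r\le2n^{1/8-1/5}\le n^{-1/16},\qquad\tfrac12\Phi^{-1/8}\le\eta\le\Phi^{-1/8},\qquad\Phi\ge K^{\underline\alpha}.
$$
On the above event, for large $K$ and $n$, Claims 3–4 give
$$
|T_r(\vartheta)|\ge\eta\big(c\Phi-\Phi^{3/4}-\Phi^{15/16}-r^{\delta/2}\Phi\big)-\Phi^{3/4}\ge c\Phi^{7/8}.
$$
Since $N_r(\vartheta)^{3/4}\le\Phi^{51/64}$, it follows that $S(\vartheta)\ge cK^{5\underline\alpha/64}$. This proves (8).

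The rate follows because $S(\hat\vartheta)\le S(\vartheta_0)+1=O_p(1)$. If $|\hat\vartheta-\vartheta_0|\le Kr_n$, a wrong sign at unit $j$ requires $|y_j|\le Kr_n|u_j|$. By Lemma A.2, the expected number of such units is at most $C\Phi(Kr_n)\le CK^2$. ∎

**Proof of Claim 1.** The weights and counts depend on the residuals only through their absolute values. Thus the randomized $T_*$ and $T_r$ are sums of independent centered terms. Their second moments are at most $Cn^{3/2}$ and $C(N_r-N_{r/2})$, respectively. Moreover,
$$
\sum_r(N_r-N_{r/2})N_r^{-3/2}\le\sum_{k\ge1}k^{-3/2}<\infty,
$$
which proves the first statement. By (3) and the symmetry of $f$, the signs of $Y$ are independent and uniform given $L$. So $S(\vartheta_0)$ and $S^*(\vartheta_0)$ have the same law given $L$. ∎

**Proof of Claim 2.** By (4) and the compactness of $\Theta$,
$$
\big|[e_j(\vartheta)]_n-[y_j]_n-u_j'\Delta\big|\le|\Delta|\,|u_j|\,1\{|y_j|+C|u_j|>n^{1/4}\}.
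$$
The factor multiplying $|\Delta|$ has mean $o(1)$ uniformly in $j$, because $\mathrm E|L_j|+\mathrm E|u_j|^2\le C$. In Case D the $y_k$ are centered and uncorrelated with bounded variances, so $\sum_jp_j\zeta_j=O_p(\sqrt n)$. Hence, uniformly on $\Theta$,
$$
T_*(\vartheta)-T_*(\vartheta_0)=\sum_jp_jq_j'\Delta+o_p(n)|\Delta|.
$$
Now apply Assumption 3(i). ∎

**Proof of Claim 3.** Unit $j$ contributes to none of the quantities involved unless $|y_j|\le r(2+|u_j|)$. The indicator of this event is at most $(2+|u_j|)^2\pi_j^2$. We have $|q_j(\vartheta)-q_j|\le C\eta r$ and
$$
|\psi(e_j/r)-\psi(y_j/r)-\psi'(y_j/r)u_j'\Delta/r|\le C\eta^2|u_j|^2.
$$
Since $|y_k|\vee r\le(1+|u_k|)(|e_k|\vee r)$, we also have
$$
|\log(|e_k|\vee r)-\log(|y_k|\vee r)|\le\eta(1+|u_k|)^2\pi_k.
$$
The required inequalities therefore hold with
$$
U_r=C\sum_j(2+|u_j|)^4\pi_j^2,\qquad
W_r=C\sum_j(2+|u_j|)^2\pi_j^2\Big\{r+\sum_{k\ne j}|\tilde b_{jk}|(1+|u_k|)^2\pi_k\Big\}.
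$$
Here and below, set $\tilde b_{jk}=0$ for choice (a). Since $\|[\tilde b_{jk}]\|\le C$, Lemma A.2 bounds the two expectations. ∎

**Proof of Claim 4.** *Second moments.* Let $I_j=1\{r<|y_j|<2r\}$, so that $I_j\le4\pi_j^2$. Averaging over signs gives $\mathrm E|T_r(\vartheta_0)|^2\le C\sum_j\mathrm EI_j\le C\Phi(r)$.

Since $\psi'$ is even, $F_j$ is a function of $L$, and $|F_j|\le CI_j$. In Case D, $\sum_jF_jq_j\zeta_j$ is therefore centered given $L$. Its second moment is
$$
\sum_k\mathrm E\Big(y_k^2\Big|\sum_jd_{jk}F_jq_j\Big|^2\Big)\le C\sum_{j,k}|d_{jk}|\,\mathrm E(y_k^2I_j)\le C\Phi(r).
$$

It remains to treat $\Gamma_r^0=\sum_jF_jq_jq_j'$. We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable at a time.

Replace $\varepsilon_l$ by an independent copy $\varepsilon_l^\circ$, and mark the resulting quantities by $\circ$. The variable $F_j$ is bounded, and $x\mapsto\psi'(e^x/r)$ is Lipschitz uniformly in $r$. By (3) and (7),
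$$
|F_j-F_j^\circ|\le C(I_j+I_j^\circ)\min\{1,\chi_{jl}|\varepsilon_l-\varepsilon_l^\circ|\},\qquad\chi_{jl}=|g_{jl}|+\sum_k|\tilde b_{jk}||g_{kl}|.
$$
Here $\|[\chi_{jl}]\|\le C$. For $l=j$, bound the minimum by $1\le2\chi_{jj}$. The Cauchy–Schwarz inequality, the exchangeability of $\varepsilon_l$ and $\varepsilon_l^\circ$, and Lemma A.2 give
$$
\mathrm E|\Gamma_r^0-\mathrm E\Gamma_r^0|^2\le C\sum_{j,l}\chi_{jl}\,\mathrm E\big[I_j(1+\varepsilon_l^21\{l\ne j\})\big]\le C\Phi(r).
$$

*The mean.* We have $\mathrm E\Gamma_r=\mathrm E\Gamma_r^0$. By Assumption 3(ii) and part 1 of Lemma A.2, it suffices to show that, uniformly in $j$ and $r$,
$$
\mathrm EF_j\ge cs_jr^{\alpha_j}-o(1)\nu_j. \tag{B.1}
$$
For irregular units this follows from part 4 of Lemma A.2.

Let $j$ be regular. By (A.1), the conditional density of $t=|y_j|/r$ given $(v_l)_{l\ne j}$ is
$$
2\alpha_jr^{\alpha_j}\Omega_j\,t^{\alpha_j-1}f\big(\Omega_j(rt)^{\alpha_j}\big).
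$$
The $\Omega_j$ are uniformly integrable, and $f$ is bounded and continuous at zero. Let $w(t)$ be any smooth function bounded by one, which may depend on $(v_l)_{l\ne j}$. Replacing $f(\cdot)$ by $f(0)$ and integrating by parts gives
$$
\mathrm E\{\psi'(t)w(t)\}=2\alpha_jf(0)r^{\alpha_j}\,\mathrm E\Big[\Omega_j\int_1^2\psi(t)t^{\alpha_j-2}\{(1-\alpha_j)w(t)-tw'(t)\}\,dt\Big]+o(r^{\alpha_j}). \tag{B.2}
$$
For choice (a), take $w=1$. Jensen's inequality gives $\mathrm E\Omega_j\ge\exp(\mathrm E\log\Omega_j)\ge c$, and (B.1) follows.

For choice (b), the key identity is
$$
\sum_kb_{jk}L_k=\sum_{i\ne j}a_{ij}(\mu_i+\varepsilon_i)=:\xi_j,
$$
whose right side does not involve $v_j$. Hence $b_{jj}\log r+\sum_{k\ne j}b_{jk}L_k=\xi_j-s_j\log t$. Take
$$
w(t)=\Lambda(\xi_j-s_j\log t)-1\{\tilde g_{jj}<1\}.
$$
Comparison with (7) gives
$$
|w_{j,r}(Y)-w(t)|\le\sum_k\big(|\tilde b_{jk}-b_{jk}|+|b_{jk}|\pi_k1\{k\ne j\}\big)\big(|\log r|+|L_k|\big).
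$$
The variable $L_k-\alpha_jg_{kj}L_j$ does not involve $\varepsilon_j$ and is $j$-moderate. When $I_j=1$, we have $|L_j|\le|\log r|\le C\log n$. On that event the last factor is therefore at most $\log n$ times a $j$-moderate variable. By Lemma A.2, replacing $w_{j,r}(Y)$ with $w(t)$ changes $\mathrm EF_j$ by at most
$$
C(\|\tilde A-A\|+r^\delta)(\log n)\,\nu_j=o(1)\nu_j.
$$

If $1\{\tilde g_{jj}<1\}=1\{g_{jj}<1\}$, then $(1-\alpha_j)w(t)\ge0$. Otherwise $|1-\alpha_j|=o(1)$. Moreover, for $1\le t\le2$,
$$
-tw'(t)=s_j\Lambda'(\xi_j-s_j\log t)\ge cs_je^{-|\xi_j|}.
$$
Jensen's inequality gives $\mathrm E(\Omega_je^{-|\xi_j|})\ge c$. Thus (B.2) yields (B.1). ∎

**Proof of Theorem 3.** Claims 1–2 give $\check\vartheta-\vartheta_0=O_p(n^{-1/4})$. Also
$$
|\check L_j-L_j|\le n^{1/8}|u_j||\check\vartheta-\vartheta_0|+\log^+(n^{-1/8}/|y_j|).
$$
Lemma A.1 gives $\mathrm E|y_j|^{-t}\le C$ for a small $t>0$. Since $(\log^+x)^2\le Cx^t$, we obtain $n^{-1}|\check L-L|^2=O_p(n^{-c})$.

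We can write $Q(\rho;L)=n^{-1}L'\Pi(\rho)L$, where $\Pi$ and its derivative have bounded spectral norms. Hence $\sup_\rho|Q(\rho;\check L)-Q(\rho;L)|=O_p(n^{-c})$. Both $Q(\rho;L)$ and its derivative are linear-quadratic forms in $\varepsilon$ with variance $O(1/n)$. Integrating the derivative gives $\sup_\rho|Q(\rho;L)-\mathrm EQ(\rho;L)|=O_p(n^{-1/2})$.

The identification condition now yields $\check\rho-\rho_0=O_p(n^{-c})$. With probability tending to one, $\tilde\rho$ is therefore one of the at most three grid points within $(\log n)^{-2}$ of $\rho_0$. Each of these defines a nonrandom working matrix to which Theorem 2 applies. A union bound completes the proof. ∎

**Proof of Theorem 4.** Given $L$, the quantile $c_\tau(\vartheta_0)$ is fixed and $S(\vartheta_0)$ has the law of $S^*(\vartheta_0)$. This proves part 1. Claim 1 and Markov's inequality give $c_\tau(\vartheta)\le C\tau^{-1/2}$ for all data and all $\vartheta$. Part 2 then follows from (8). ∎
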